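# Metric-Valued Total Variation and Cheeger Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Szlam and Bresson (2010) proved that the Cheeger cut problem is equivalent to minimizing a total variation ratio over real functions, and that minimizers can be thresholded to optimal cuts. We determine all complete metric spaces that can replace the real line in this theorem. They are the median spaces, and exactness on the two graphs $K_3$ and $K_{2,3}$ already forces exactness on every weighted graph. For normed spaces we then find how much the relaxation can lose. The worst loss in dimension $d$ has order $\log d$ for symmetric norms and order $\sqrt d$ for general norms. For the nuclear norm on $m\times m$ matrices it has order $\sqrt m$. Each upper bound comes with a thresholding procedure.

## 1. Introduction

A weighted graph $G$ consists of a finite set $V$ with at least two points, symmetric similarities $W_{ij}\ge0$, and masses $\mu_i>0$. The Cheeger cut value of a nontrivial partition $\{S,S^c\}$ is

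$$\mathcal C(S)=\frac{\mathrm{Cut}(S)}{b(S)},\qquad \mathrm{Cut}(S)=\sum_{i\in S,\,j\notin S}W_{ij},\qquad b(S)=\min(\mu(S),\mu(S^c)).$$

Its minimum is denoted by $\mathcal C_*$. Theorem 2.3 of (Szlam & Bresson, 2010), stated there for $\mu\equiv1$, identifies $\mathcal C_*$ with the least ratio between the total variation of a real function and its $\ell_1$ distance from its median. It also says that some level set of every minimizer is an optimal cut.

Both terms of this ratio involve only distances. Let $(X,\rho)$ be a metric space with at least two points. For $f:V\to X$ put

$$|f|_{\rm TV}=\frac12\sum_{i,j}W_{ij}\,\rho(f_i,f_j),\qquad M(f)=\inf_{c\in X}\sum_i\mu_i\,\rho(f_i,c),$$

and consider

$$\lambda_X(G)=\inf_{f\text{ nonconstant}}\mathcal E(f),\qquad \mathcal E(f)=\frac{|f|_{\rm TV}}{M(f)}.\tag{1}$$

A map that takes one value on $S$ and another on $S^c$ has energy $\mathcal C(S)$, so $\lambda_X\le\mathcal C_*$. We define the *loss* $\kappa(X)\in[1,\infty]$ as the least constant such that

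$$\mathcal C_*\,M(f)\le\kappa(X)\,|f|_{\rm TV}\tag{2}$$

for all $G$ and $f$. The identity of Szlam and Bresson reads $\kappa(\mathbb R)=1$.

The scalar theorem has since been developed into a spectral theory (Hein & Bühler, 2010; Chang, 2016) and extended to general balancing terms (Hein & Setzer, 2011). The multiclass relaxations of (Bresson et al., 2013; Rangapuram et al., 2014) use several scalar total variations.

Other targets have been studied in metric geometry, with the average pairwise distance in place of $M$. Maps into $\ell_1$ give an exact relaxation of the sparsest cut (Linial et al., 1995), and the loss is closely tied to average distortion into $\ell_1$ (Rabinovich, 2008). The extrapolation method of (Matoušek, 1997) gives $\kappa(\ell_p)=O(p)$; see (Kush et al., 2021). For regular expanders, Polavarapu (2026) bounds the Poincaré constants of unconditional norms linearly in the cotype exponent. For an arbitrary norm in dimension $d\ge2$, with $\mu$ the degree measure, the average John theorem of (Naor, 2021) and Cheeger's inequality give

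$$\lambda_X\ge c\,\frac{\mathcal C_*^2}{\log d}.\tag{3}$$

Here and below, a constant $c$ in an estimate is positive and absolute. The square in (3) is the defect of spectral clustering that total variation was meant to remove.

We prove that a complete space $X$ has $\kappa(X)=1$ exactly when it is median, and that thresholding then works at every halfspace (Theorem 2.3). For normed spaces we obtain the following values (Theorems 3.1, 3.4 and 4.2).

| Target | Loss |
|---|---|
| Euclidean plane | $2/\sqrt3$ |
| Worst symmetric norm on $\mathbb R^d$ | $\Theta(\log d)$ |
| Worst norm on $\mathbb R^d$ | $\Theta(\sqrt d)$ |
| Schatten $p$-norm on $m\times m$ matrices, $1\le p\le2$ | $\Theta(m^{1/p-1/2})$ |

Thus the square in (3) can be removed for every symmetric norm. For general norms, removing it raises the cost from $\log d$ to $\sqrt d$.

The exactness of median spaces, the Euclidean bound and the logarithmic lower bound are short deductions from earlier results, credited below. The principal new steps are the converse in Theorem 2.3, the rounding for all symmetric norms, and the polynomial lower bounds.

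## 2. Equivalence of the metric TV problem and the Cheeger cut problem

The interval between $x,y\in X$ is

$$I(x,y)=\{z:\rho(x,z)+\rho(z,y)=\rho(x,y)\}.$$

The space is *median* if $I(x,y)\cap I(y,z)\cap I(x,z)$ always consists of exactly one point, written $\mathrm{med}(x,y,z)$. Examples are $\mathbb R$, metric trees, $L_1$ spaces and median graphs.

A set is *convex* if it contains the interval between any two of its points. A *wall* is a partition of $X$ into two convex sets, called *halfspaces*. Let $\mathcal W(x|y)$ be the set of walls separating $x$ from $y$. We use Theorem 5.1 of (Chatterji et al., 2010): in a median space there is a measure $\nu$, on the $\sigma$-algebra generated by the sets $\mathcal W(x|y)$, such that

$$\nu(\mathcal W(x|y))=\rho(x,y)\qquad\text{for all }x,y\in X.\tag{4}$$

A *threshold cut* of $f:V\to X$ is a nontrivial partition of $V$ obtained as the preimage of a wall. For $X=\mathbb R$ these are the usual level set cuts.

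**Lemma 2.1.** *Let $X$ be median and let $f:V\to X$ be nonconstant. There are numbers $y_S>0$, one for each threshold cut $\{S,S^c\}$ of $f$, such that*

$$|f|_{\rm TV}=\sum y_S\,\mathrm{Cut}(S),\qquad M(f)=\sum y_S\,b(S).$$

*Proof.* By convexity, $\mathrm{med}(x,y,z)$ lies on the side of a wall that contains at least two of $x,y,z$. Hence

$$\mathcal W(\mathrm{med}(x,y,z)|z)=\mathcal W(x|z)\cap\mathcal W(y|z).\tag{5}$$

Fix a threshold cut and a point $z\in f(S^c)$. Iterating (5), we find first $p$ and then $p'$ with

$$\mathcal W(p|z)=\bigcap_{i\in S}\mathcal W(f_i|z),\qquad \mathcal W(p'|p)=\bigcap_{j\notin S}\mathcal W(f_j|p).$$

Since $z\in f(S^c)$, the set $\mathcal W(p'|p)$ consists exactly of the walls that induce $\{S,S^c\}$. It is nonempty, so $p\neq p'$, and its measure $y_S=\rho(p,p')$ is positive. Summing (4) over the edges gives the first identity.

For any $c\in X$, equation (4) gives

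$$\sum_i\mu_i\rho(f_i,c)=\int\mu\{i:w\text{ separates }f_i\text{ from }c\}\,d\nu(w).\tag{6}$$

On walls inducing $\{S,S^c\}$ the integrand is $\mu(S)$ or $\mu(S^c)$. Thus $M(f)\ge\sum y_Sb(S)$.

For the reverse inequality, recall that any $k$ nonempty, pairwise intersecting convex sets have a common point. Indeed, for $k\ge3$ and $l=1,2,3$, choose by induction a point in all the sets except possibly the $l$th. Each set contains two of these three points, and therefore their median.

Apply this to the convex hulls of the sets $f(T)$ with $\mu(T)>\mu(V)/2$. Their common point $c$ lies in every halfspace that carries more than half of the mass. For this $c$, the integrand in (6) equals $b(S)$ on walls inducing $\{S,S^c\}$, and it vanishes on walls that do not split $f(V)$. □

The converse rests on two graphs with unit weights and masses. The triangle has $\mathcal C_*(K_3)=2$. In $K_{2,3}$, single vertices have cut value $2$ or $3$, nonadjacent pairs have value $2$ or $3$, and adjacent pairs have value $3/2$. So $\mathcal C_*(K_{2,3})=3/2$.

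The graph $K_{2,3}$ is the classical obstruction to uniqueness of medians; see (Bandelt & Chepoi, 2008). The next lemma shows that the energy (1) detects this obstruction, even when it is present only approximately.

**Lemma 2.2.** *If $X$ is complete, $\lambda_X(K_3)=2$ and $\lambda_X(K_{2,3})=3/2$, then $X$ is median.*

*Proof.* Given $x_1,x_2,x_3$, define $r_1,r_2,r_3$ by $r_i+r_j=\rho(x_i,x_j)$ for $i\ne j$. Call $c$ an *$\epsilon$-median* of the triple if

$$\sum_i\rho(x_i,c)\le r_1+r_2+r_3+\epsilon.$$

The $0$-medians are exactly the points common to the three intervals. The hypothesis on $K_3$ says that every triple has an $\epsilon$-median for every $\epsilon>0$.

For an $\epsilon$-median $c$, the three numbers $\rho(x_i,c)-r_i$ have nonnegative pairwise sums and total at most $\epsilon$. In particular,

$$\rho(x_i,c)\le r_i+\epsilon.\tag{7}$$

Let $a,a'$ be two $\epsilon$-medians, and write $\rho(a,a')=2s$. Choose an $\epsilon$-median $y_i$ of $(x_i,a,a')$ for each $i$. Applying (7) to these triples and to the original one gives

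$$\rho(a,y_i)+\rho(a',y_i)\le2s+2\epsilon,$$

$$\rho(x_i,y_i)\le\frac{\rho(x_i,a)+\rho(x_i,a')}2-s+\epsilon\le r_i-s+2\epsilon.$$

By the triangle inequality, $\rho(y_i,y_j)\ge2s-4\epsilon$ for $i\ne j$.

Let $f$ send one side of $K_{2,3}$ to $a,a'$ and the other to $y_1,y_2,y_3$. Then

$$|f|_{\rm TV}\le6s+6\epsilon,\qquad M(f)\ge\rho(a,a')+\frac12\sum_{i<j}\rho(y_i,y_j)\ge5s-6\epsilon.$$

The hypothesis on $K_{2,3}$ yields $\frac32(5s-6\epsilon)\le6s+6\epsilon$, that is, $s\le10\epsilon$.

The sets of $\epsilon$-medians are therefore nonempty, closed, nested, and of diameter at most $20\epsilon$. By completeness their intersection is a single point. □

**Theorem 2.3.** *For a complete metric space $X$ with at least two points, the following are equivalent.*

1. *$\lambda_X(G)=\mathcal C_*(G)$ for every weighted graph $G$.*
2. *This equality holds for the unweighted graphs $K_3$ and $K_{2,3}$.*
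3. *$X$ is median.*

*When these conditions hold, (1) has a two-valued minimizer, and every nonconstant $f$ has a threshold cut of value at most $\mathcal E(f)$. Moreover, $f$ is a minimizer if and only if all of its threshold cuts are optimal.*

*Proof.* The first condition contains the second, and the second implies the third by Lemma 2.2. If $X$ is median, Lemma 2.1 expresses $\mathcal E(f)$ as an average of the values of the threshold cuts of $f$, with strictly positive weights $y_Sb(S)/M(f)$. Since two-valued maps attain every cut value, all remaining assertions follow. □

Median normed spaces were studied in (Verheul, 1993). We include a short proof of what is needed in finite dimension.

**Corollary 2.4.** *A $d$-dimensional normed space has $\kappa(X)=1$ if and only if it is linearly isometric to $\ell_1^d$.*

*Proof.* Coordinatewise medians show that $\ell_1^d$ is median. Conversely, let $X$ be median and let $e$ be an extreme point of its unit ball. Extremality implies that $I(0,te)$ is the line segment from $0$ to $te$. Put

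$$D_e=\{x:\|x-te\|=\|x\|+|t|\text{ for all }t\in\mathbb R\}.$$

This set contains every extreme point $e'\ne\pm e$, because $\mathrm{med}(0,e',te)$ lies on two segments that meet only at $0$.

By convexity of halfspaces and (4), $0\in I(x,te)$ if and only if no wall separates $0$ from both $x$ and $te$. Since $(x+y)/2\in I(x,y)$, a wall separating $0$ from $(x+y)/2$ separates $0$ from $x$ or from $y$. So $D_e$ is closed under midpoints. It is also closed under scalar multiplication, and hence is a subspace.

For a basis $e_1,\dots,e_d$ of extreme points, induction now gives $\|\sum a_le_l\|=\sum|a_l|$. □

**Remark 1.** By continuity, $\lambda_X$ does not change when $X$ is completed. An arbitrary metric space therefore has loss $1$ exactly when its completion is median.

**Remark 2.** The loss is the same if only the masses $\mu\equiv1$ are allowed. By continuity and scaling, it suffices to test (2) with integer masses. Replace each vertex $i$ by $\mu_i$ copies joined by very heavy edges, and attach the original edges to one copy. This preserves $\mathcal C_*$, and extending $f$ to the copies preserves its energy.

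## 3. Thresholding algorithms for normed spaces

We reduce to the real line, using the following case of Lemma 2.1. If all nontrivial level sets of $u:V\to\mathbb R$ have cut value at least $\theta$, then

$$|u|_{\rm TV}\ge\theta\,M(u).\tag{8}$$

From now on $|x|$ is the Euclidean norm and $g$ is a standard Gaussian vector.

### 3.1. Hyperplane cuts

The geometric step in the next proof is Grünbaum's (1959) theorem on pairwise intersecting balls, which we rederive. The planar constant also appears in the comparison of stars and matchings in (Fekete & Meijer, 2000).

**Theorem 3.1.** *Let $X=(\mathbb R^d,\|\cdot\|)$ satisfy $|x|\le\|x\|\le D|x|$. For every nonconstant $f:V\to X$, some affine hyperplane induces a cut with*

$$\mathcal C(S)\le D\sqrt{\frac{2d}{d+1}}\;\mathcal E(f).$$

*In particular $\kappa(\ell_2^2)=2/\sqrt3$, and $\kappa(X)\le\sqrt{2d}$ for every $d$-dimensional normed space.*

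*Proof.* The Euclidean energy of $f$ is at most $D$ times its energy in $X$, so we may assume that $X$ is Euclidean. Let $m(g)$ be the smallest $\mu$-median of $\langle g,f\rangle$, and put

$$r_i=\sqrt{\pi/2}\;\mathbb E\,|\langle g,f_i\rangle-m(g)|.$$

Then $|f_i-f_j|\le r_i+r_j$. We claim that some $c$ satisfies $|f_i-c|\le\beta r_i$ for all $i$, where $\beta=\sqrt{2d/(d+1)}$.

If some $r_i=0$, take $c=f_i$. Otherwise let $c$ minimize $t=\max_i|f_i-c|/r_i$. The point $c$ lies in the convex hull of the points attaining the maximum, since otherwise a small move toward that hull would decrease $t$. Write $c=\sum a_if_i$ as a convex combination of at most $d+1$ of them. Then

$$\begin{aligned}2t^2\sum a_ir_i^2&=\sum_{i\ne j}a_ia_j|f_i-f_j|^2\le2\sum a_ir_i^2+2\Big(\sum a_ir_i\Big)^2-4\sum a_i^2r_i^2\\&\le2\sum a_ir_i^2+\Big(2-\frac4{d+1}\Big)\Big(\sum a_ir_i\Big)^2\le\frac{4d}{d+1}\sum a_ir_i^2,\end{aligned}$$

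by two applications of Cauchy–Schwarz. This proves the claim.

Let $\theta$ be the least value of a hyperplane cut. By the claim and (8),

$$\theta M(f)\le\theta\beta\sqrt{\pi/2}\;\mathbb E\,M(\langle g,f\rangle)\le\beta\sqrt{\pi/2}\;\mathbb E\,|\langle g,f\rangle|_{\rm TV}=\beta|f|_{\rm TV}.$$

Mapping $K_3$ to an equilateral triangle gives energy $\sqrt3$, so the planar constant is attained. Finally, by John's theorem (John, 1948), every $d$-dimensional norm admits coordinates in which $D=\sqrt d$. □

### 3.2. Symmetric norms

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We construct a Lipschitz map into $\ell_1^d$ that preserves the sign of each coordinate, with $\operatorname{sign}0=0$, and roughly preserves length. Such a map keeps coordinatewise medians at zero.

For $\ell_p$, this use of a rescaled Mazur map is due to (Matoušek, 1997; Kush et al., 2021). The reduction of a symmetric norm to a small family of sums of top-$k$ norms is an idea of (Andoni et al., 2017).

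Put $J=1+\lfloor\log_2d\rfloor$ and $q=3J$. For $1\le k\le d$, let $T_k(x)$ be the sum of the $k$ largest numbers among $|x_1|,\dots,|x_d|$. This is a norm, and for $\xi\in[0,\infty)^d$,

$$\sum_l\xi_l|h_l|\le\max\big(\|\xi\|_\infty,\|\xi\|_1/k\big)\,T_k(h).\tag{9}$$

The maps below are locally Lipschitz away from $0$ and continuous at $0$. To bound their Lipschitz constants, it suffices to bound the derivative almost everywhere along each segment that avoids $0$. We write $h$ for the velocity of the segment and a dot for this derivative.

**Lemma 3.2.** *There is a sign preserving map $\Psi_k:\mathbb R^d\to\mathbb R^d$ with*

$$\|\Psi_k(x)\|_1=T_k(x),\qquad\|\Psi_k(x)-\Psi_k(y)\|_1\le15q\,T_k(x-y).$$

*Proof.* Let $\phi$ be the odd $C^1$ function with $\phi(t)=t^q/(1+t^{q-1})$ for $t\ge0$. For $t>0$,

$$\phi(t)\ge t-1,\qquad0\le\phi'(t)\le q\,\phi(t)/t\le q\min(1,t^{q-1}).\tag{10}$$

Put $\Psi_k(0)=0$. For $x\ne0$ set

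$$T=T_k(x),\quad t_l=2kx_l/T,\quad v_l=\phi(t_l),\quad Z=\|v\|_1,\quad\Psi_k(x)=Tv/Z.$$

The assertions about signs and length are immediate. The $k$ largest $|t_l|$ sum to $2k$, so $Z\ge k$ by (10).

If $|t_l|\ge1/2$, then $\phi'(t_l)\le2q|v_l|$. Otherwise $\phi'(t_l)\le q2^{1-q}\le q/d$. Thus $\sum_l\phi'(t_l)\le3qZ$, and each term is at most $q$. By (9),

$$\sum_l\phi'(t_l)|h_l|\le\frac{3qZ}{k}\,T_k(h).$$

We have $\dot t_l=2kh_l/T-t_l\dot T/T$ and $|\dot T|\le T_k(h)$. Also $\sum_l|t_l|\phi'(t_l)\le qZ$ by (10). Therefore $\|\dot v\|_1\le7qZ\,T_k(h)/T$. Since $|\dot Z|\le\|\dot v\|_1$,

$$\|\dot\Psi_k\|_1\le|\dot T|+2T\|\dot v\|_1/Z\le(1+14q)\,T_k(h).\qquad\square$$

**Lemma 3.3.** *For every symmetric norm on $\mathbb R^d$ there is a sign preserving map $\Psi:\mathbb R^d\to\mathbb R^d$ with*

$$\|\Psi(x)\|_1\ge\|x\|/8,\qquad\|\Psi(x)-\Psi(y)\|_1\le18q\,\|x-y\|.$$

*Proof.* Let $k$ range over the $J$ powers of two in $[1,d]$. The set

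$$A=\Big\{a\in\mathbb R^J:\sum_k|a_k|T_k(z)\le\|z\|\text{ for all }z\Big\}$$

is the unit ball of a norm on $\mathbb R^J$. Write $s_a(x)=\sum_ka_kT_k(x)$.

We first show that $\max_{a\in A}s_a(x)\ge\|x\|/2$. Let $z^*$ denote the decreasing rearrangement of the absolute values of $z$. By symmetry and the rearrangement inequality, $x^*$ has a norming functional $y_1\ge\dots\ge y_d\ge0$. With $y_{d+1}=0$,

$$\sum_l(y_l-y_{l+1})T_l(z)=\sum_ly_lz_l^*\le\|z\|$$

for all $z$, with equality at $z=x$. Round each $l$ down to a power of two $k$. As $T_k\le T_l\le2T_k$, this produces $a\in A$ with $s_a(x)\ge\|x\|/2$.

By the usual volume comparison, $A$ contains a $1/2$-net for its own norm with at most $5^J\le2^q$ points. The maximum of a linear functional over the net is at least half its maximum over $A$. Replace the coordinates of the net points by their absolute values, discard $0$, and call the resulting set $\mathcal N$. For $a\in\mathcal N$, the function $s_a$ is a norm bounded by $\|\cdot\|$, and

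$$s_*(x):=\max_{a\in\mathcal N}s_a(x)\ge\|x\|/4.$$

Put $\Psi(0)=0$, and for $x\ne0$ define

$$\Phi_a=\sum_ka_k\Psi_k,\qquad w_a=\frac{s_a^q}{\sum_{a'\in\mathcal N}s_{a'}^q},\qquad\Psi=\sum_{a\in\mathcal N}w_a\Phi_a.$$

The maps $\Phi_a$ and $\Psi$ preserve signs. Hence $\|\Phi_a\|_1=s_a$ and $\|\Psi\|_1=\sum w_as_a$.

Let $\bar s=(|\mathcal N|^{-1}\sum s_a^q)^{1/q}$, so that $\bar s\ge s_*/2$. The power mean inequality gives

$$s_*\ge\sum_aw_as_a\ge\bar s\ge\frac{s_*}2,\qquad\sum_a\frac{w_a}{s_a}\le\frac1{\bar s}\le\frac2{s_*}.\tag{11}$$

In particular $\|\Psi(x)\|_1\ge\|x\|/8$.

Lemma 3.2 gives $\|\dot\Phi_a\|_1\le15q\,s_a(h)\le15q\|h\|$. Furthermore $|\dot s_a|\le\|h\|$ and

$$\dot w_a=qw_a\Big(\frac{\dot s_a}{s_a}-\sum_{a'}w_{a'}\frac{\dot s_{a'}}{s_{a'}}\Big).$$

By (11), $\sum_a|\dot w_a|s_a\le3q\|h\|$. The product rule now yields $\|\dot\Psi\|_1\le18q\|h\|$. □

The map $\Psi$ depends only on the norm. It leads to the following procedure.

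**Algorithm 3.1:** SYMMETRIC THRESHOLD$(f)$

1. Translate $f$ so that $0$ is a $\mu$-median of each coordinate.
2. Form the real functions $u^l(i)=\Psi(f_i)_l$ for $l=1,\dots,d$.
3. Among their nontrivial level sets, return one with the least cut value.

**Theorem 3.4.** *Let $X$ be $\mathbb R^d$ with a symmetric norm. For every weighted graph and every nonconstant $f:V\to X$, Algorithm 3.1 returns a set with*

$$\mathcal C(S)\le432\,(1+\log_2d)\,\mathcal E(f).$$

*Consequently $\kappa(X)\le432(1+\log_2d)$.*

*Proof.* Since $\Psi$ preserves signs, $0$ is a median of every $u^l$. Lemma 3.3 gives

$$\sum_lM(u^l)=\sum_i\mu_i\|\Psi(f_i)\|_1\ge\frac{M(f)}8,\qquad\sum_l|u^l|_{\rm TV}\le18q\,|f|_{\rm TV}.$$

In particular some $u^l$ is nonconstant. Sum (8) over $l$ with $\theta=\mathcal C(S)$, and use $144q=432J$. □

## 4. Examples

We now show that the bounds of Section 3 have the correct order.

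### 4.1. Graphs from Gaussian space

Suppose a few directions are short in the norm of $X$, yet together they detect every Euclidean gradient. A graph with edges in these directions has large cuts, while its natural map into $X$ has small total variation. The next lemma makes this precise.

We use the Maurey–Pisier rotation argument (Pisier, 1986). The lemma is a nonlinear counterpart of the comparison between Gaussian averages and summing norms in (Casazza & Nielsen, 1997).

**Lemma 4.1.** *Let $X=(\mathbb R^d,\|\cdot\|)$ and $\alpha>0$. Suppose that $u_1,\dots,u_N$ lie in the unit ball of $X$ and satisfy*

$$\frac1N\sum_j|\langle u_j,v\rangle|\ge\alpha|v|\qquad\text{for all }v\in\mathbb R^d.$$

*Then $\kappa(X)\ge\sqrt{2/\pi}\;\alpha\,\mathbb E\|g\|$.*

*Proof.* Let $g'$ be an independent copy of $g$, and let $F$ be smooth with bounded gradient. Along the arc $g\sin\theta+g'\cos\theta$, position and velocity are independent standard Gaussian vectors. Integrating over $0\le\theta\le\pi/2$ gives

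$$\mathbb E|F(g)-\mathbb EF(g)|\le\mathbb E|F(g)-F(g')|\le\sqrt{\pi/2}\;\mathbb E|\nabla F(g)|.\tag{12}$$

Take $t_1,\dots,t_N$ uniform on $[0,1]$, independent of each other and of $g,g'$. Put

$$Y=g'+\sum_jt_ju_j,\qquad Y_j=Y-t_ju_j,\qquad L=\frac{\sqrt{\pi/2}}{\alpha}.$$

For $\delta>0$, define a finite measure on pairs of points by

$$\omega=\mathrm{Law}(g,\;g+\delta Y)+\frac L{\delta N}\sum_j\mathrm{Law}(g+\delta Y_j,\;g+\delta Y_j+\delta u_j).$$

We claim that every Borel set $A$ satisfies

$$\min\big(\mathbb P(g\in A),\mathbb P(g\notin A)\big)\le\int|\chi_A(x)-\chi_A(y)|\,d\omega(x,y).\tag{13}$$

To see this, set $F(x)=\mathbb E\chi_A(x+\delta Y)$ and $F_j(x)=\mathbb E\chi_A(x+\delta Y_j)$. Because of the term $g'$, these functions are smooth with bounded gradient. Since $F(x)=\int_0^1F_j(x+t\delta u_j)\,dt$,

$$\langle\nabla F(x),u_j\rangle=\delta^{-1}\big(F_j(x+\delta u_j)-F_j(x)\big).$$

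The left side of (13) is at most $\mathbb E|\chi_A(g)-\mathbb EF(g)|$. By (12) and the hypothesis on the $u_j$, this is at most

$$\mathbb E|\chi_A(g)-F(g)|+\frac L{\delta N}\sum_j\mathbb E|F_j(g+\delta u_j)-F_j(g)|.$$

Moving the absolute values inside the expectations that define $F$ and $F_j$ proves (13).

It remains to pass to finite graphs. Let $R_n(x)$ be obtained by clipping each coordinate of $x$ to $[-n,n]$ and rounding it toward zero to a multiple of $1/n$. Let $V$ be the range of $R_n$, and let $Q_i=R_n^{-1}(i)$. Define

$$\mu_i=\mathbb P(g\in Q_i)>0,\qquad W_{ij}=\omega(Q_i\times Q_j)+\omega(Q_j\times Q_i).$$

Applying (13) to unions of cells shows that $\mathcal C_*\ge1$.

Let $f:V\to X$ be the inclusion. We have $R_n(x)\to x$ and $|R_n(x)|\le|x|$. By dominated convergence, as $n\to\infty$,

$$|f|_{\rm TV}=\int\|R_n(x)-R_n(y)\|\,d\omega\longrightarrow\int\|x-y\|\,d\omega\le\delta\,\mathbb E\|Y\|+L.$$

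Symmetry of $g$ gives $\mathbb E\|g-c\|\ge\mathbb E\|g\|$ for every $c\in X$. Hence

$$M(f)\ge\mathbb E\|g\|-\mathbb E\|g-R_n(g)\|\longrightarrow\mathbb E\|g\|.$$

So (2) implies $\mathbb E\|g\|\le\kappa(X)(\delta\,\mathbb E\|Y\|+L)$. Now let $\delta\to0$. □

### 4.2. Norms with the largest loss

The first example below is a polytope norm of the kind introduced in (Gluskin, 1981). We obtain its vertices from Kashin's theorem (Kashin, 1977; see also Ball, 1997, Lecture 4). That theorem provides an absolute $c_0>0$ and, in every dimension $d$, two orthonormal bases $u_1,\dots,u_d$ and $u_{d+1},\dots,u_{2d}$ with

$$\sum_{j=1}^{2d}|\langle u_j,v\rangle|\ge c_0\sqrt d\,|v|\qquad\text{for all }v.\tag{14}$$

The second example averages over rank-one matrices, a device from the linear theory (Gordon & Lewis, 1974). The third is the expander example of (Linial et al., 1995).

Write $S_p^m$ for the real $m\times m$ matrices, normed by the $\ell_p$ norm of their singular values.

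**Theorem 4.2.** *There is an absolute $c>0$ such that, for all $d\ge2$, $m\ge1$ and $1\le p\le2$,*

$$c\sqrt d\le\sup_{\dim X=d}\kappa(X)\le\sqrt{2d},$$

$$\tfrac17\,m^{1/p-1/2}\le\kappa(S_p^m)\le\sqrt2\,m^{1/p-1/2},$$

$$c\log d\le\sup_{\substack{\dim X=d\\X\text{ symmetric}}}\kappa(X)\le432(1+\log_2d).$$

*Proof.* The upper bounds follow from Theorems 3.1 and 3.4. For $S_p^m$ we compare with the Frobenius norm, which gives $D=m^{1/p-1/2}$.

*General norms.* Let the unit ball of $X$ be $B=\mathrm{conv}\{\pm u_1,\dots,\pm u_{2d}\}$, with the vectors from (14). Lemma 4.1 applies with $\alpha=c_0/(2\sqrt d)$.

By Carathéodory's theorem applied to the facets, $B$ is covered by the $\binom{2d}d\le4^d$ sets $\mathrm{conv}\{\pm u_j:j\in P\}$ with $|P|=d$. Each has volume at most $2^d/d!$, by Hadamard's inequality. Thus $\mathrm{vol}(B)\le(8e/d)^d$, and

$$\mathbb P(\|g\|\le d/18)\le\Big(\frac{8e}{18\sqrt{2\pi}}\Big)^d\le\frac12.$$

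So $\mathbb E\|g\|\ge d/36$, and Lemma 4.1 gives $\kappa(X)\ge c\sqrt d$.

*Schatten norms.* Use the unit vectors $\varepsilon\eta^T/m$, where $\varepsilon,\eta\in\{-1,1\}^m$. For a matrix $A$ and independent uniform signs, $\zeta=\varepsilon^TA\eta$ satisfies $\mathbb E\zeta^2=\|A\|_F^2$. The elementary bound $\mathbb E\langle\varepsilon,v\rangle^4\le3|v|^4$, used twice with Minkowski's inequality in between, gives

$$\mathbb E\zeta^4\le3\,\mathbb E|A\eta|^4\le9\|A\|_F^4.$$

By Hölder's inequality,

$$\mathbb E|\zeta|\ge\frac{(\mathbb E\zeta^2)^{3/2}}{(\mathbb E\zeta^4)^{1/2}}\ge\frac{\|A\|_F}3.$$

We may therefore take $\alpha=1/(3m)$.

The singular values $\sigma_l$ of a standard Gaussian matrix $g$ satisfy $\mathbb E\sum\sigma_l^2=m^2$ and $\mathbb E\sum\sigma_l^4=m^2(2m+1)\le3m^3$. The same use of Hölder's inequality gives $\mathbb E\sum\sigma_l\ge m^{3/2}/\sqrt3$. Hence

$$\mathbb E\|g\|_{S_p}\ge m^{1/p-1}\,\mathbb E\sum_l\sigma_l\ge m^{1/p+1/2}/\sqrt3.$$

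The bound follows from Lemma 4.1, since $\sqrt{2/\pi}/(3\sqrt3)>1/7$.

*Symmetric norms.* As $\kappa\ge1$, we may assume that $d$ is large. Take an unweighted $3$-regular expander on $n\in\{d-1,d\}$ vertices, so that $\mathcal C_*\ge c$. The map $f_i=(\mathrm{dist}(i,j))_j$ is an isometry into $\ell_\infty^d$, and $|f|_{\rm TV}=3n/2$. A ball of radius $r$ in the graph has at most $3\cdot2^r$ vertices. Therefore

$$M(f)\ge\frac1{2n}\sum_{i,j}\mathrm{dist}(i,j)\ge c\,n\log n,$$

and $\kappa(\ell_\infty^d)\ge c\log d$ after adjusting $c$. □

**Remark 3.** The theorem also gives lower bounds on average distortion. Normalize $\mu(V)=1$, and suppose that a $D$-Lipschitz map $F:f(V)\to\ell_1$ does not decrease the $\mu\times\mu$ average of the distances. Applying (8) in each coordinate gives

$$\mathcal C_*M(f)\le\mathcal C_*\sum_{i,j}\mu_i\mu_j\|F(f_i)-F(f_j)\|_1\le2\,|F\circ f|_{\rm TV}\le2D\,|f|_{\rm TV}.$$

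So some $d$-dimensional norms require average distortion $c\sqrt d$ to embed into $\ell_1$, matching John's bound. In particular, the square root of the metric in the average John theorem of (Naor, 2021) cannot be dropped by enlarging the target from Hilbert space to $\ell_1$.

## 5. Conclusions

Among complete targets, the equivalence between total variation and Cheeger cuts holds precisely for median spaces, and two graphs with at most five vertices detect every failure. For normed targets, thresholding loses a factor of order at most $\log d$ for symmetric norms and $\sqrt d$ in general. No rounding method can improve either order.

We have not determined the exact Euclidean constant in dimension three or more; Theorem 3.1 places it between $2/\sqrt3$ and $\sqrt2$. We also leave open whether Theorem 3.4 extends to all unconditional norms.

## References

Andoni, A., Nguyen, H. L., Nikolov, A., Razenshteyn, I., and Waingarten, E. Approximate near neighbors for general symmetric norms. In *STOC*, 2017.

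Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

Bandelt, H.-J. and Chepoi, V. Metric graph theory and geometry: a survey. *Contemporary Mathematics*, 453, 2008.

Bresson, X., Laurent, T., Uminsky, D., and von Brecht, J. H. Multiclass total variation clustering. In *NIPS*, 2013.

Casazza, P. G. and Nielsen, N. J. A Gaussian average property of Banach spaces. *Illinois J. Math.*, 41:559–576, 1997.

Chang, K. C. Spectrum of the 1-Laplacian and Cheeger's constant on graphs. *J. Graph Theory*, 81, 2016.

Chatterji, I., Druţu, C., and Haglund, F. Kazhdan and Haagerup properties from the median viewpoint. *Adv. Math.*, 225, 2010.

Fekete, S. P. and Meijer, H. On minimum stars and maximum matchings. *Discrete Comput. Geom.*, 23, 2000.

Gluskin, E. D. Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 15, 1981.

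Gordon, Y. and Lewis, D. R. Absolutely summing operators and local unconditional structures. *Acta Math.*, 133, 1974.

Grünbaum, B. On some covering and intersection properties in Minkowski spaces. *Pacific J. Math.*, 9, 1959.

Hein, M. and Bühler, T. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *NIPS*, 2010.

Hein, M. and Setzer, S. Beyond spectral clustering: tight relaxations of balanced graph cuts. In *NIPS*, 2011.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

Kush, D., Nikolov, A., and Tang, H. Near neighbor search via efficient average distortion embeddings. In *SoCG*, 2021. arXiv:2105.04712.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

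Matoušek, J. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 1997.

Naor, A. An average John theorem. *Geom. Topol.*, 25, 2021. arXiv:1905.01280.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

Polavarapu, A. R. Linear cotype bounds for nonlinear spectral gaps of scalar expanders. arXiv:2611.05649, 2026.

Rabinovich, Y. On average distortion of embedding metrics into the line. *Discrete Comput. Geom.*, 39, 2008.

Rangapuram, S. S., Mudrakarta, P. K., and Hein, M. Tight continuous relaxation of the balanced $k$-cut problem. In *NIPS*, 2014.

Szlam, A. and Bresson, X. Total variation and Cheeger cuts. In *ICML*, 2010.

Verheul, E. R. *Multimedians in Metric and Normed Spaces*. CWI Tract 91, 1993.
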